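# The Alternating RX-RZ-CX Ansatz Is CX-Optimal, up to a Constant, for Approximating Arbitrary States and Unitaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardware-efficient ansatzes are often ranked by their number of effective parameters per CX gate. A variational algorithm, however, only needs to come close to its target, and counting parameters does not decide how close an ansatz can come. We settle this question, up to constant factors, for the RX-RZ-CX ansatz with alternating entanglement, a fixed nearest-neighbor circuit on a line with no ancillas. For large $n$ and $0<\epsilon\le 1/4$, the number of CX gates it needs to approximate every $n$-qubit isometry with $M$ columns to operator-norm error $\epsilon$ is
$$\Theta\!\left(M2^n\,\frac{\log(1/\epsilon)}{n+\log(1/\epsilon)}\right).$$
At fixed error this is $\Theta(2^n/n)$ for states and $\Theta(4^n/n)$ for unitaries, a factor $n$ below the dimension count. In the worst case no measurement-free circuit does better by more than a constant factor, whatever its connectivity and number of ancillas. Knill's 1995 lower bound is therefore attained without ancillas. Earlier constructions that attain it use discrete gates but exponentially many ancillas. We also show that at every depth from a constant multiple of $n$ to $2^n/n^2$, the ansatz with $K$ CX gates prepares $2^{\Theta(K\log K)}$ states at a constant distance from one another.

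## 1 Introduction

A variational quantum algorithm (VQA) tunes the angles of a parameterized circuit, the ansatz, until the circuit nearly prepares a desired state or performs a desired operation. A hardware-efficient ansatz (HEA) [2] alternates single-qubit rotations with fixed two-qubit gates on neighboring qubits. The two-qubit gates dominate the cost, so a basic design question is how much expressive power each one can buy.

Wu et al. [1] studied this question by counting effective parameters, meaning angles that cannot be merged with others. They showed that the RX-CX ansatz with linear entanglement has only $O(n^2)$ of them at any depth, and they recommended the RX-RZ-CX ansatz with alternating entanglement. Their experiments measure approximation error, which their theory does not bound. They also leave open whether another entanglement pattern or two-qubit gate would be more efficient.

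Parameter counting cannot answer these questions. An ansatz with fewer than $4^n-1$ angles misses almost every unitary, but its image may still wind close to all of them. The known obstruction to approximation is weaker by a factor $n$: Knill [3] showed that constant error requires $\Omega(2^n/n)$ two-qubit gates for states and $\Omega(4^n/n)$ for unitaries. These counts have been reached with exponentially many ancillas and unrestricted connectivity [4, 5].

In this paper we show that the ansatz of [1] reaches them on its own $n$ qubits, with nothing but its angles depending on the target. The proof rests on three observations. **First**, $O(n)$ layers can apply independently tunable couplings to all pairs of qubits. **Second**, $m$ angles can set about $m\log m$ phases to constant accuracy, because phases only matter modulo $2\pi$. **Third**, the errors made on different eigenvectors of a unitary can be chosen so that they do not accumulate.

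The results, for all sufficiently large $n$, are the following.

1. We determine, up to a constant factor, the depth at which the ansatz approximates all states, all isometries or all unitaries, for every error $\epsilon\le1/4$. Its worst-case CX count is optimal, up to a constant factor, among all measurement-free circuits (Theorem 3.1).
2. For depths from $Cn$ to $2^n/n^2$, with $C$ a constant, the ansatz with $K$ CX gates prepares $2^{\Theta(K\log K)}$ well-separated states. This is the largest possible order in the exponent (Theorem 3.2).
3. For $K$ between suitable constant multiples of $2^n/n$ and $2^n$, its worst-case energy error over observables of norm one is $2^{-\Theta(nK/2^n)}$ (Corollary 4.1).

### 1.1 Related Work

Exact synthesis of a general unitary requires $\Omega(4^n)$ CX gates [6], and $O(4^n)$ gates in depth $O(4^n/n)$ suffice even on a line [7, 8]. Numerical evidence suggests that small brickwork circuits are universal at the dimension count [9].

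For approximate synthesis, Rosenthal [4] prepares any state with $O(2^n\log(1/\epsilon)/n)$ gates and exponentially many ancillas. Berry, Rawat, Simon and Low [5] implement any unitary to fixed accuracy with $O(4^n/n)$ operations, using $O(2^n)$ qubits and intermediate measurements. Both use finite gate sets, for which these counts are impossible without ancillas [10, Section 4.5.4]. We use the continuous angles that a VQA already has. To our knowledge, no ancilla-free construction was known to attain Knill's bound, even with all-to-all connectivity.

Du et al. [11] proposed covering numbers as a measure of ansatz expressivity and bounded their logarithm by $O(K\log(K/\epsilon))$. Zhao et al. [12] derived lower bounds for brickwork circuits from unitary designs. Theorem 3.2 shows that the factor $\log K$ is necessary for output states at small constant error.

Several of our tools are borrowed. The subset system in Lemma A.3 is the coin-weighing construction of Lindström [13], in a Fourier form like that of Bshouty [14]. Storing many digits in one real weight is familiar from neural networks [15]. The decomposition of a unitary along its eigenvectors and the method of the lower bound are Knill's [3]. We control errors with two theorems of Marcus, Spielman and Srivastava [16] and a reordering argument of Oswald and Zhou [17].

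## 2 Preliminary

### 2.1 Targets and Errors

Qubits are numbered $0,\dots,n-1$, with $n\ge2$ and $N=2^n$. Logarithms are in base 2, $\|\cdot\|$ is the Euclidean or operator norm, and all implied constants are absolute. We write $\ell=\log(1/\epsilon)$.

A target is an isometry $V:\mathbb C^M\to\mathbb C^N$. The case $M=1$ is a state and the case $M=N$ is a unitary. Let $J$ embed $\mathbb C^M$ as the span of the first $M$ basis states. A unitary $U$ **$\epsilon$-approximates** $V$ if $\|e^{i\gamma}UJ-V\|\le\epsilon$ for some real $\gamma$.

For lower bounds we allow more circuits and demand less of them. A **general circuit** has arbitrary single-qubit gates, CX gates on arbitrary pairs, and any number of ancillas, which start in $|0\rangle$ and are discarded at the end. It has no measurements. Put
$$|V\rangle\!\rangle=M^{-1/2}\sum_j V|j\rangle\otimes|j\rangle .$$
The circuit **weakly $\epsilon$-approximates** $V$ if, acting on the first factor of $|J\rangle\!\rangle$, it produces a state within trace distance $\epsilon$ of $|V\rangle\!\rangle$. Approximation implies weak approximation.

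### 2.2 Ansatz Architecture

The $L$-layer RX-RZ-CX ansatz with alternating entanglement, called *the ansatz* below, is
$$R_LE_LR_{L-1}\cdots R_1E_1R_0 .$$
Each $R_t$ applies RX and then RZ to every qubit, with independent angles. The layer $E_t$ applies $\mathrm{CX}(i,i+1)$, with control $i$, for every $0\le i\le n-2$ with $i\equiv t-1\pmod 2$. There are $2n(L+1)$ angles and $K=\Theta(nL)$ CX gates. The ansatz *realizes* a unitary if it equals that unitary up to a global phase for some angles. Its *states* are its outputs on $|0^n\rangle$.

A *local layer* is a tensor product of single-qubit unitaries. An **Ising block** is a unitary
$$V'\exp\Big(i\sum_{a<a'}\theta_{aa'}Z_aZ_{a'}\Big)V'',$$
where $V',V''$ are local layers and the sum runs over all pairs of qubits. The **cost** of a unitary is the least number of Ising blocks, acting on the same qubits, whose product it is.

Any product of CZ gates is one block. So is any product of CX gates whose controls are disjoint from their targets. Any two-qubit gate has cost $O(1)$. For integers $w\ge0$ and $b\ge2$ we abbreviate
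$$\kappa(w,b)=\frac{2^w}{(w+1)^2}\cdot\frac{b}{w+b}.$$

## 3 HEA Approximation Power Analysis

### 3.1 All-to-All Couplings from Alternating Entanglement

The CX gates of the ansatz cannot be switched off, so we first have to bring them under control. Wu et al. [1] noticed that alternating layers regroup into linear ones, and that a repeated CX layer eventually returns to the identity. We use both ideas, with Hadamard gates between the linear layers.

**Proposition 3.1** (Ising blocks). *Let $g\ge1$ and $L\ge8ng$. There are circuits $T_1,T_2$ of CX gates, depending only on $n,g,L$, such that the ansatz realizes $T_2UT_1$ for every $n$-qubit unitary $U$ of cost at most $g$.*

*Proof.* See Appendix A.1. ∎

One block thus takes $O(n^2)$ CX gates and provides $\binom n2$ couplings. The next proposition uses a constant fraction of these couplings.

**Proposition 3.2** (Diagonal gates). *Every diagonal unitary on $w\ge1$ qubits has cost $O(2^w/w^2)$.*

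*Proof.* See Appendix A.2. ∎

### 3.2 Many Phases from Few Angles

A *multiplexor* with $w$ controls is a gate
$$\mathrm{Mux}(\phi)=\sum_{x\in\{0,1\}^w}|x\rangle\langle x|\otimes e^{i\phi(x)Z}.$$
It has $2^w$ degrees of freedom, but we can approximate it with far fewer angles. Each $x$ receives the sum of a subset of the angles. The subsets are chosen so that one linear combination $\alpha$ of the angles enters different sums as $\alpha,2^b\alpha,2^{2b}\alpha,\dots$. Modulo $2\pi$, these sums read different digits of $\alpha$. We choose the digits at random in order to make the errors uncorrelated.

**Proposition 3.3** (Approximate multiplexors). *Let $w\ge0$ and $b\ge2$. There is $\lambda\in[\cos(\pi2^{-b}),1]$ with the following property. For every $\phi$ there is a random function $\delta:\{0,1\}^w\to\mathbb R$, with finitely many outcomes, such that:*

1. *$\mathrm{Mux}(\phi+\delta)$ always has cost $O(\kappa(w,b))$;*
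2. *$|\delta(x)|\le3\pi2^{-b}$ for all $x$;*
3. *in a fixed ordering of the strings, $\mathbb E\,[e^{i\delta(x)}\mid\delta(x'),\ x'\text{ before }x]=\lambda$ for all $x$.*

*Proof.* See Appendix A.3. ∎

### 3.3 From States to Unitaries

Any state is prepared by $2n$ multiplexors. We need to know both the size and the direction of the resulting error.

**Proposition 3.4** (States). *Let $b\ge2$ and $\sigma=33\cdot2^{-b}$. For every unit vector $u\in\mathbb C^N$ there is a random unitary $P_u$, with finitely many outcomes, each of cost $O(\kappa(n,b))$, whose error $e_u=P_u|0^n\rangle-u$ satisfies $\|e_u\|\le\sigma$. Moreover, for every orthonormal family $u_1,\dots,u_M$,*
$$\sum_{j=1}^M\mathbb E\,e_{u_j}e_{u_j}^\dagger\preceq\sigma^2I .$$

*Proof.* See Appendix A.4. ∎

A unitary is a product of $N$ phase shifts, one for each eigenvector. Adding their errors would force accuracy $\epsilon/N$ on each eigenvector, and the factor $n$ would be lost. The matrix inequality above lets us work with accuracy of order $\epsilon$ instead.

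**Proposition 3.5** (Unitaries). *Let $0<\epsilon\le1/4$ and $1\le M\le N$. Every $n$-qubit unitary $U$ with $\operatorname{rank}(U-I)\le M$ is within operator-norm distance $\epsilon$ of a unitary of cost*
$$O\Big(\frac{M2^n}{n^2}\cdot\frac{\ell}{n+\ell}\Big).$$

*Proof.* See Appendix A.5. ∎

### 3.4 Optimality of the Ansatz

**Theorem 3.1** (Optimal approximation). *There are constants $C\ge1\ge c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $1\le M\le2^n$ and $0<\epsilon\le1/4$. Put*
$$B=M2^n\,\frac{\log(1/\epsilon)}{n+\log(1/\epsilon)} .$$

*(a) For every $L\ge CB/n$, the $L$-layer ansatz $\epsilon$-approximates every isometry $\mathbb C^M\to\mathbb C^N$ for a suitable choice of angles.*

*(b) Some such isometry is not weakly $\epsilon$-approximated by any general circuit with fewer than $cB$ CX gates.*

*Hence the shallowest ansatz that $\epsilon$-approximates all these isometries has $\Theta(B/n)$ layers and $\Theta(B)$ CX gates.*

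*Proof.* See Appendix A.6. ∎

At fixed error, the ansatz in Theorem 3.1 comes close to every target although its dimension is only an $O(1/n)$ fraction of the dimension of the target space. The same efficiency is already present at polynomial depth.

**Theorem 3.2** (Expressive power at smaller depths). *There are positive constants $C',c',\epsilon_0$ such that the following holds for all large $n$ and $C'n\le L\le2^n/n^2$. The largest set of ansatz states with pairwise trace distance at least $4\epsilon_0$ has size $2^{\Theta(K\log K)}$. Some ansatz state is not weakly $\epsilon_0$-approximated by any general circuit with fewer than $c'K$ CX gates.*

*Proof.* See Appendix A.7. ∎

## 4 Evaluation

Our evaluation is analytic. Table 1 compares worst-case gate counts at a fixed small error.

**Table 1.** Gate counts for arbitrary $n$-qubit targets.

| Source | States | Unitaries | Ancillas | Model |
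|---|---|---|---|---|
| Exact synthesis [8] | $O(2^n)$ | $O(4^n)$ | none | continuous gates, line |
| Rosenthal [4] | $O(2^n/n)$ | – | exponential | finite gate set, all-to-all |
| Berry et al. [5] | – | $O(4^n/n)$ | $O(2^n)$ | Clifford+T, measurements, all-to-all |
| **Theorem 3.1(a)** | $O(2^n/n)$ | $O(4^n/n)$ | **none** | continuous angles, **fixed layout on a line** |
| Lower bound ([3], Theorem 3.1(b)) | $\Omega(2^n/n)$ | $\Omega(4^n/n)$ | any | general circuits |

The figure of merit in [1] is the energy error. Its worst case over Hermitian observables, assuming optimal angles, is
$$\mathrm{err}=\sup_{\|O\|\le1}\Big(\min_{\psi\text{ an ansatz state}}\langle\psi|O|\psi\rangle-\lambda_{\min}(O)\Big).$$

**Corollary 4.1.** *With the constants of Theorem 3.1, if $n\ge n_0$ and $2C\,2^n/n\le K\le c\,2^n/3$, then $\mathrm{err}=2^{-\Theta(nK/2^n)}$.*

*Proof.* Let $\epsilon_*$ be the largest trace distance from a pure state to the set of ansatz states. If $u$ is a ground state of $O$, then $O-\lambda_{\min}(O)I\preceq2(I-uu^\dagger)$, with equality for $O=I-2uu^\dagger$. So $\mathrm{err}=2\epsilon_*^2$.

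Put $\alpha=nK/2^n$ and $M=1$. For $\ell=\alpha/C\ge2$ we have $CB/n\le K/n\le L$, so part (a) gives $\epsilon_*\le2^{-\alpha/C}$. For $\ell=3\alpha/c\in[2,n]$ we have $cB\ge3K/2$, so part (b) gives $\epsilon_*\ge2^{-3\alpha/c}$. ∎

## 5 Discussion

Every two-qubit gate can be built from three CX gates and single-qubit gates. So no change of two-qubit gate or entanglement pattern improves the worst-case gate count of the ansatz by more than a constant factor. A design tailored to a restricted family of targets can still do much better on that family. Three questions remain.

**Precision and constants.** Rounding the angles to $O(n+\ell)$ bits changes the circuit by at most $\epsilon$. By counting, order $n$ bits per angle are also necessary at the optimal size. This is beyond present hardware for large $n$, and our constants are large. We do not determine the leading constant.

**Finding the angles.** For states the construction is explicit. Proposition 3.5 is an existence result because it relies on [16]. We make no claim that a variational optimizer finds these angles.

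**Very shallow circuits.** Theorem 3.2 starts at depth proportional to $n$, where a full Ising block first fits. Smaller depths need another argument.

## 6 Conclusion

We determined, up to constant factors, how many CX gates the RX-RZ-CX ansatz with alternating entanglement needs to approximate arbitrary states, isometries and unitaries. At fixed error the answer is a factor $n$ below the dimension count. It matches the lower bound for measurement-free circuits with any connectivity and any number of ancillas.

## Appendix A. Proofs for Section 3

### A.1 Proposition 3.1: Ising Blocks

Let $\Gamma$ be the ladder that applies $\mathrm{CX}(0,1),\mathrm{CX}(1,2),\dots,\mathrm{CX}(n-2,n-1)$ in this order.

**Lemma A.1.** *If $L\ge n+2m+1$, there are CX circuits $T_1,T_2$ such that the ansatz realizes $T_2V_m\Gamma V_{m-1}\cdots V_1\Gamma V_0T_1$ for all local layers $V_0,\dots,V_m$.*

*Proof.* Give the gate $\mathrm{CX}(i,i+1)$ of $E_t$ the integer label $s=(t-i-1)/2$. Along each wire the labels never decrease, and for equal labels $\mathrm{CX}(i-1,i)$ comes before $\mathrm{CX}(i,i+1)$. We may therefore execute the gates in order of $s$, and then of $i$. For $0\le s\le m+1$ the gates with label $s$ form a complete ladder.

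Fix $0\le s\le m$. An interior qubit $i$ is a target of ladder $s$ in $E_{i+2s}$ and a control of that ladder in $E_{i+2s+1}$. Set its RX angle in $R_{i+2s}$ to zero, and commute the RZ gate of that layer forward through the control. Together with $R_{i+2s+1}$, this places RZ, RX, RZ between ladders $s$ and $s+1$. These three rotations give any single-qubit gate up to phase. Each end qubit has two whole rotation layers between the two ladders, which also suffices.

Set all other angles to zero. Let $T_1$ consist of the gates with label at most $0$, and $T_2$ of those with label at least $m+1$. ∎

*Proof of Proposition 3.1.* Let $D=H^{\otimes n}\Gamma$, a form of the sequential circuit for Kramers–Wannier duality [18]. Define
$$h_0=X_0,\qquad h_{2i}=X_{i-1}X_i\ \ (1\le i<n),\qquad h_{2n}=X_{n-1},$$
$$h_{2i+1}=Z_i\ \ (0\le i<n),\qquad h_{2n+1}=Z_0Z_1\cdots Z_{n-1}.$$
The ladder replaces a bit string by its prefix sums. Hence $\Gamma X_i\Gamma^\dagger=X_i\cdots X_{n-1}$ and $\Gamma Z_i\Gamma^\dagger=Z_{i-1}Z_i$, where $Z_{-1}=I$. It follows that
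$$Dh_jD^\dagger=h_{j-1}\qquad\text{(indices modulo }2n+2).$$
The $h_j$ generate the full matrix algebra, so $D^{2n+2}$ is a scalar.

For $a<a'$, put $t=2a+2$ and $p=a'-a-1$. Since $X_p=h_0h_2\cdots h_{2p}$,
$$D^{-t}X_pD^t=h_{2a+2}h_{2a+4}\cdots h_{2a'}=X_aX_{a'} .$$
For every such pair, insert $\exp(i\theta_{aa'}X_p)$ after the first $t$ factors of $D^{2n+2}$. The result is $\exp(i\sum\theta_{aa'}X_aX_{a'})$ up to phase. After conjugating by Hadamards, we see that $2n+2$ ladders with local layers around them give any Ising block.

Apply Lemma A.1 with $m=(2n+2)g$, noting that $n+2m+1<8ng$. ∎

If the two kinds of entanglement layer come in the opposite order, the proof needs one more layer, which the bound $8ng$ allows. By mirroring the line and conjugating by Hadamards, the proposition therefore also holds when all CX gates point the other way, or when RZ precedes RX. The remaining upper bounds use the ansatz only through this proposition.

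### A.2 Proposition 3.2: Diagonal Gates

Label the basis states of two $r$-qubit registers by their $Z$ eigenvalues $z,z'\in\{\pm1\}^r$.

**Lemma A.2.** *For every $\Theta:\{0,1\}^v\to\mathbb R^{r\times r}$, the gate that multiplies $|y,z,z'\rangle$ by $\exp(iz^{\mathsf T}\Theta(y)z')$ has cost at most $3\cdot2^v$.*

*Proof.* Expand $\Theta(y)=\sum_u(-1)^{u\cdot y}\Theta_u$. For each $u$, flip all qubits of $z$ if $u\cdot y$ is odd, apply $\exp(iz^{\mathsf T}\Theta_uz')$, and undo the flips. Each of these three steps is one block. ∎

*Proof of Proposition 3.2.* We may assume $w\ge3$. Split the qubits into registers of sizes $r,r,w-2r$, where $r=\lfloor w/3\rfloor$. The unitary is a product of commuting terms $\exp(i\alpha_{p,p',u}\,Z^p\otimes Z^{p'}\otimes Z^u)$, indexed by binary vectors.

As in [7], we cover the nonzero vectors by few bases. Any $r$ consecutive powers of a primitive element of $\mathbb F_{2^r}$ form a basis, so $O(2^r/r)$ bases cover $\mathbb F_2^r\setminus\{0\}$. Assign each term with $p,p'\ne0$ to one pair of bases containing $p$ and $p'$ respectively.

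For a given pair, $O(r^2)$ CX gates change coordinates so that the basis operators $Z^p$ and $Z^{p'}$ become single-qubit $Z$ operators. The assigned terms then form one gate of Lemma A.2, after which we change coordinates back. At most $2^{w-r+1}$ terms have $p=0$ or $p'=0$, and each costs $O(w)$. The total is
$$O\big((2^r/r)^2(2^{w-2r}+r^2)+w2^{w-r}\big)=O(2^w/w^2).\qquad∎$$

### A.3 Proposition 3.3: Approximate Multiplexors

**Lemma A.3.** *Let $k\ge1$, $b\ge2$ and $q=2^b$. There is an ordered family of at least $k2^{k-1}/b$ functions $f_\rho:\{0,1\}^k\to\{0,1\}$ with the following property. For any real targets $\phi_\rho$, there are random angles $(\theta_j)_{j\in\{0,1\}^k}$, with finitely many outcomes, such that*
$$\sum_jf_\rho(j)\theta_j\equiv\phi_\rho+\delta_\rho\pmod{2\pi},\qquad|\delta_\rho|\le3\pi/q,$$
*and the mean of $e^{i\delta_\rho}$, conditional on the earlier errors, is $\cos(\pi/q)$.*

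*Proof.* The indices are the pairs $\rho=(S,t)$ with $\emptyset\ne S\subseteq\{1,\dots,k\}$ and $0\le t<\tau_S=\lceil|S|/b\rceil$. There are at least $\sum_S|S|/b=k2^{k-1}/b$ of them. Since $q^t\le2^{|S|-1}$, we can fix $q^t$ strings of even weight on the coordinates $S$. Let $f_{S,t}(j)=1$ exactly when the restriction of $j$ to $S$ is one of them.

Write $\chi_S(j)=(-1)^{\sum_{i\in S}j_i}$. The numbers $\alpha_S=2^{-|S|}\sum_j\chi_S(j)\theta_j$ are an invertible linear function of $\theta$, so we may choose them freely. The function $f_{S,t}$ is a linear combination of the $\chi_{S'}$ with $S'\subseteq S$, and the coefficient of $\chi_S$ is $q^t2^{-|S|}$. Therefore
$$\sum_jf_{S,t}(j)\theta_j=q^t\alpha_S+\big(\text{a linear form in the }\alpha_{S'}\text{ with }S'\subsetneq S\big).\tag{1}$$

Set $\alpha_\emptyset=0$ and treat the sets $S$ in order of increasing size. Take
$$\alpha_S=2\pi\sum_{0\le t<\tau_S}d_t\,q^{-t-1},\qquad d_t\in\{0,\dots,q-1\},$$
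and choose the digits in order of *decreasing* $t$. This defines the order of the indices. Modulo $2\pi$, the value of (1) is $2\pi d_t/q$ plus a quantity that is already fixed when $d_t$ is chosen. Later choices do not change it.

Put $h=2\pi/q\le\pi/2$. The errors available at this step include $\gamma-h,\gamma,\gamma+h$ for some $|\gamma|\le h/2$. By symmetry assume $\gamma\ge0$. The chords from $e^{i(\gamma-h)}$ to $e^{i\gamma}$ and to $e^{i(\gamma+h)}$ meet the real axis at
$$\frac{\cos(h/2)}{\cos(\gamma-h/2)}\ge\cos\frac h2\qquad\text{and}\qquad\frac{\cos h}{\cos\gamma}\le\cos\frac h2$$
respectively. So $\cos(h/2)$ is a convex combination of the three points. Choose among the three corresponding digits with these weights. The error is at most $3h/2$ in absolute value and has the required conditional mean. ∎

*Proof of Proposition 3.3.* If $w$ is below a large constant or $b>w/8$, take $\delta=0$ and $\lambda=1$, and use Proposition 3.2. Otherwise put
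$$k=\lfloor w/3\rfloor,\qquad k'=\lfloor\log(k2^{k-1}/b)\rfloor .$$
Then $k\le k'\le w/2$ and $2^{k-k'}\le4b/k$.

Write $x=(\rho,y)$, where $\rho$ has $k'$ bits, and identify the values of $\rho$ with the first $2^{k'}$ indices in Lemma A.3. Apply that lemma independently for each $y$, with targets $\phi(\rho,y)$ and with target $0$ on unused indices. This gives angles $\theta_j(y)$ and errors $\delta(\rho,y)$. Properties 2 and 3 hold with $\lambda=\cos(\pi2^{-b})$.

It remains to apply $\exp(if_\rho(j)\theta_j(y)Z)$ to the target qubit, for each of the $2^k$ values of $j$. For $f\in\{0,1\}$,
$$e^{if\theta Z}=e^{i\theta Z/2}\,X^f\,e^{-i\theta Z/2}\,X^f .\tag{2}$$
The flip $X^{f_\rho(j)}$ involves only $\rho$ and the target. It is a Hadamard conjugate of a diagonal gate, so it costs $O(2^{k'})$. Each rotation in (2) is a diagonal gate on $y$ and the target, so it costs $O(2^{w-k'}/w^2)$ by Proposition 3.2. The total is
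$$2^k\cdot O\big(2^{k'}+2^{w-k'}/w^2\big)=O\big(2^{5w/6}+2^wb/w^3\big)=O(\kappa(w,b)).\qquad∎$$

### A.4 Proposition 3.4: States

We use the standard decomposition [19]
$$u=e^{i\gamma}\,\Phi_{2n}\cdots\Phi_1|0^n\rangle .$$
Here $\Phi_{2i+1}$ and $\Phi_{2i+2}$ are multiplexed $Y$ and $Z$ rotations with target $i$ and controls $0,\dots,i-1$. A $Y$ multiplexor is a single-qubit conjugate of a $Z$ multiplexor. The phase can be absorbed into a local layer, so we take $\gamma=0$.

Replace each $\Phi_s$ independently by the random gate $\tilde\Phi_s$ of Proposition 3.3, using $b+n-i$ in place of $b$ when the target is $i$. Let $P_u$ be the product. Its cost is of order
$$\sum_{i<n}\kappa(i,b+n-i)\le\frac b{n+b}\sum_{i<n}\frac{2^i(1+n-i)}{(i+1)^2}=O(\kappa(n,b)).$$
With $\eta_i=3\pi2^{-b-(n-i)}$, we have $\|e_u\|\le2\sum_i\eta_i\le6\pi2^{-b}\le\sigma$.

For the second moment, write $\tilde\Phi_s=\lambda_s\Phi_s+F_s$. Suppose $\Phi_s$ has target $i$ and axis $Q\in\{Y,Z\}$. For $x\in\{0,1\}^i$, let $\Pi_x$ project onto the basis states with prefix $x$. On the range of $\Pi_x$,
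$$F_s=\big[(\cos\delta(x)-\lambda_s)I+\sqrt{-1}\,\sin\delta(x)\,Q\big]\Phi_s .\tag{3}$$
Thus $\|F_s\|\le2\eta_i$. Both coefficients in (3) have mean zero conditional on the errors at earlier strings.

Telescoping the product gives
$$e_u=(\lambda_1\cdots\lambda_{2n}-1)\,u+\sum_{s,x}v_{s,x},$$
$$v_{s,x}=\lambda_1\cdots\lambda_{s-1}\;\tilde\Phi_{2n}\cdots\tilde\Phi_{s+1}\,F_s\Pi_x\,\Phi_{s-1}\cdots\Phi_1|0^n\rangle .$$
Each $v_{s,x}$ has mean zero. Also $\mathbb E\,v_{s,x}v_{s',x'}^\dagger=0$ for distinct pairs, by the following two cases and their adjoints.

- If $s<s'$, then $v_{s',x'}$ does not depend on $\tilde\Phi_s$, and we average over $\tilde\Phi_s$ first.
- If $s=s'$ and $x'$ comes before $x$, we condition on the other gates and on $\delta(x')$, and use (3).

The projector $\Pi_x$ commutes with $\Phi_{s'}$ and $\tilde\Phi_{s'}$ for all $s'\ge s$. So $v_{s,x}$ lies in its range, and $\|v_{s,x}\|\le2\eta_i\|\Pi_xu\|$. The first term of $e_u$ equals $\mathbb E\,e_u$, so its norm is at most $6\pi2^{-b}$. Since each target qubit has two multiplexors,
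$$\mathbb E\,e_ue_u^\dagger\preceq36\pi^24^{-b}\,uu^\dagger+\sum_{i<n}8\eta_i^2\sum_{x\in\{0,1\}^i}\|\Pi_xu\|^2\,\Pi_x .$$

For an orthonormal family, $\sum_ju_ju_j^\dagger\preceq I$ and $\sum_j\|\Pi_xu_j\|^2\le\operatorname{tr}\Pi_x=2^{n-i}$. The sum over $j$ is therefore at most
$$\Big(36\pi^24^{-b}+\sum_{i<n}8\eta_i^22^{n-i}\Big)I\preceq108\pi^24^{-b}I\preceq\sigma^2I.\qquad∎$$

### A.5 Proposition 3.5: Unitaries

We use two theorems from [16].

**(MSS1)** *Let $v_1,\dots,v_m$ be independent, finitely supported random vectors in $\mathbb C^N$ with $\sum_j\mathbb E\,v_jv_j^\dagger=I$ and $\mathbb E\|v_j\|^2\le a$. Then $\|\sum_jv_jv_j^\dagger\|\le(1+\sqrt a)^2$ with positive probability.*

**(MSS2, paving)** *There is an absolute constant $r_0$ such that the index set of every Hermitian matrix $A$ with zero diagonal can be split into at most $r_0$ parts, each giving a principal submatrix of norm at most $\|A\|/2$.*

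In (MSS1) the condition $\sum_j\mathbb E\,v_jv_j^\dagger\preceq I$ is enough, since short deterministic vectors can be added to fill the gap.

**Lemma A.4** (after [17]). *The indices of a Hermitian matrix $A$ with zero diagonal can be ordered so that its strictly lower triangular part $A_-$ satisfies $\|A_-\|\le2r_0\|A\|$.*

*Proof.* Use induction on the size, the case $A=0$ being trivial. If $A\ne0$, the parts given by (MSS2) are proper subsets. List them one after another, and order each by the induction hypothesis. The block-diagonal part of $A_-$ then has norm at most $2r_0\cdot\|A\|/2$. The rest of $A_-$ consists of at most $r_0$ rectangular submatrices of $A$, each of norm at most $\|A\|$. ∎

*Proof of Proposition 3.5.* Write $U=I+W\Xi W^\dagger$. The columns $u_1,\dots,u_M$ of $W$ are orthonormal eigenvectors, and $\Xi=\operatorname{diag}(\xi_j)$ with $|1+\xi_j|=1$. In particular $\|\Xi\|\le2$. Take $b$ large enough that $\sigma\le1/(64r_0)$.

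Choose the $P_{u_j}$ of Proposition 3.4 independently, and apply (MSS1) with $a=1$ to the vectors $e_{u_j}/\sigma$. For some outcome, the matrix $\tilde W$ with unit columns $\tilde u_j=P_{u_j}|0^n\rangle$ satisfies
$$\|\tilde W-W\|^2=\Big\|\sum_je_{u_j}e_{u_j}^\dagger\Big\|\le4\sigma^2 .$$
Fix this outcome. The matrix $A=\tilde W^\dagger\tilde W-I$ is Hermitian, has zero diagonal, and has norm at most $4\sigma+4\sigma^2\le8\sigma$. By Lemma A.4 we can renumber the eigenvectors so that $\|A_-\|\le16r_0\sigma$.

Define $\tilde U=Q_M\cdots Q_1$, where
$$Q_j=I+\xi_j\tilde u_j\tilde u_j^\dagger=P_{u_j}\big(I+\xi_j|0^n\rangle\langle0^n|\big)P_{u_j}^\dagger .$$
The middle factor is a multiply controlled phase, which takes $O(n^2)$ two-qubit gates without ancillas [20]. Since $n^2=O(\kappa(n,b))$, the cost of $\tilde U$ is $O(M\kappa(n,b))$.

To estimate the error we put the product in compact form, as is done for Householder reflections [21]. For any vector $\psi$, induction on $j$ gives $Q_j\cdots Q_1\psi=\psi+\sum_{i\le j}a_i\tilde u_i$, with
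$$a_j=\xi_j\Big(\tilde u_j^\dagger\psi+\sum_{i<j}A_{ji}a_i\Big).$$
Solving this triangular system yields
$$\tilde U=I+\tilde W(I-\Xi A_-)^{-1}\,\Xi\,\tilde W^\dagger .$$
Now $\|\Xi A_-\|\le32r_0\sigma\le1/2$, so $\|(I-\Xi A_-)^{-1}-I\|\le64r_0\sigma$. Together with $\|\tilde W-W\|\le2\sigma$, this gives $\|\tilde U-U\|=O(\sigma)$, uniformly in $M$.

Hence $b=\lceil\ell\rceil+O(1)$ suffices for error $\epsilon$, and then $b/(n+b)=O(\ell/(n+\ell))$. ∎

### A.6 Theorem 3.1: Optimal Approximation

*Proof of (a).* Let $g=O(B/n^2)$ be a positive integer that bounds the cost in Proposition 3.5 for rank $\min(2M,N)$. For $C$ large, $L\ge CB/n$ implies $L\ge8ng$. Take $T_1,T_2$ from Proposition 3.1.

The ranges of the isometries $T_1J$ and $T_2^\dagger V$ span a space of dimension at most $\min(2M,N)$. So there is a unitary $U$, equal to the identity on the orthogonal complement of that space, with $UT_1J=T_2^\dagger V$. Let $\tilde U$ be its approximation from Proposition 3.5. The ansatz realizes $T_2\tilde UT_1$, and $\|T_2\tilde UT_1J-V\|\le\epsilon$. ∎

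Part (b) adapts the covering argument of [3] to discarded ancillas.

**Lemma A.5.** *For a fixed input and $0<\epsilon\le1/4$, there is a set of $2^{O((G+n)\log((G+n)/\epsilon))}$ states such that the output of every general circuit with at most $G$ CX gates is within trace distance $\epsilon/2$ of one of them.*

*Proof.* Remove the ancillas that no CX gate touches and merge single-qubit gates into two-qubit gates. The circuit then has at most $G'=G+n$ two-qubit gates on at most $2G'$ qubits. Each gate has at most $(2G')^2$ positions. Round each gate to a fixed $\epsilon/(2G')$-net of $U(4)$, which has size $(G'/\epsilon)^{O(1)}$. The rounding errors add up to at most $\epsilon/2$. ∎

**Lemma A.6.** *Let $N\ge8$ and $0<\epsilon\le1/4$. For a fixed isometry $V_0$ and a Haar-random isometry $V$, the probability that $|V\rangle\!\rangle$ is within trace distance $3\epsilon$ of $|V_0\rangle\!\rangle$ is at most $2^{M-MN\ell/324}$.*

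*Proof.* Let $v_j^0$ and $v_j$, for $1\le j\le M$, be the columns, and put $d_j=1-|\langle v_j^0,v_j\rangle|^2$. On the event in question, the Cauchy–Schwarz inequality shows that the mean of the $d_j$ is at most $9\epsilon^2$. So at least $m=\lceil M/3\rceil$ of them are at most $s=13.5\,\epsilon^2$. Since $\ell\ge2$, we have $s\le2^{-\ell/9}$.

Conditional on the earlier columns, $v_j$ is uniform on the unit sphere of a space of complex dimension $N-j+1$. Hence $d_j\le s$ has conditional probability at most $s^{N-j}$. For any $m$ distinct indices, the exponents add up to at least
$$m\Big(N-M+\frac{m-1}2\Big)\ge\frac M3\Big(\frac N6-\frac12\Big)\ge\frac{MN}{36}.$$
A union bound over at most $2^M$ sets of indices finishes the proof. ∎

*Proof of (b).* Suppose $G$ CX gates suffice to weakly $\epsilon$-approximate every isometry. We may assume $G\le MN$, since $B\le MN$. Then $\log((G+n)/\epsilon)=O(n+\ell)$.

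Every $|V\rangle\!\rangle$ is within $3\epsilon/2$ of a state from Lemma A.5, and two targets near the same state are within $3\epsilon$ of each other. Lemma A.6 therefore gives
$$O\big((G+n)(n+\ell)\big)\ge MN\ell/324-M .$$
For large $n$ this says $G+n=\Omega(B)$. Since $B\ge2^n/(n+1)$, we get $G=\Omega(B)$. ∎

### A.7 Theorem 3.2: Expressive Power at Smaller Depths

For a real $r\times r$ matrix $\Delta$, let $\mu(\Delta)=\mathbb E\exp(iz^{\mathsf T}\Delta z')$, where $z,z'$ are independent and uniform in $\{\pm1\}^r$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma A.7.** *There is a constant $c_0>0$ such that $|\mu(\Delta)|\le1-c_0$ in each of the following cases:*

*(i) every column of $\Delta$ has norm at most $1/2$, and $\|\Delta\|_F\ge1$;*

*(ii) some entry satisfies $\cos(4\Delta_{aa'})\le0$.*

*Proof.* (i) Let $\Delta_j$ be the columns and put $Y=\sum_j\sin^2(z^{\mathsf T}\Delta_j)$. Averaging over $z'$ gives
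$$|\mu(\Delta)|\le\mathbb E\prod_j|\cos(z^{\mathsf T}\Delta_j)|\le\mathbb E\,e^{-Y/2}.$$
We have $t^2-t^4/3\le\sin^2t\le t^2$ and $\mathbb E(z^{\mathsf T}\Delta_j)^4\le3\|\Delta_j\|^4$. Hence $\mathbb EY\ge\frac34\|\Delta\|_F^2$ and $\mathbb EY^2\le3\|\Delta\|_F^4$. By the Paley–Zygmund inequality, $Y\ge3/8$ with probability at least $3/64$.

(ii) Fix all signs except $z_a$ and $z'_{a'}$. The four resulting unit complex numbers satisfy $p_{++}p_{--}/(p_{+-}p_{-+})=e^{4i\Delta_{aa'}}$. The quadruples for which this ratio has nonpositive real part form a compact set containing no constant quadruple. So the modulus of their mean is bounded away from 1. ∎

*Proof of Theorem 3.2.* We claim that for large $n$ and every integer $1\le g\le2^n/n^3$, unitaries of cost $O(g)$ prepare $2^{\Omega(n^2g\log(ng))}$ states whose pairwise overlaps are bounded away from 1.

In the first two cases below, put $r=\lfloor n/4\rfloor$, take $w\le n/2$, and use the states
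$$\psi_\Theta=2^{-w/2-r}\sum_{x\in\{0,1\}^w}\sum_{z,z'}e^{iz^{\mathsf T}\Theta(x)z'}|x,z,z'\rangle ,$$
with unused qubits in $|0\rangle$. They satisfy
$$|\langle\psi_\Theta,\psi_{\Theta'}\rangle|\le2^{-w}\sum_x|\mu(\Theta'(x)-\Theta(x))|.\tag{4}$$
We regard $\Theta$ as a word of length $m=2^w$ over an alphabet of $Q\ge16$ matrices. A Hamming ball of radius $m/2$ contains at most $2^mQ^{m/2}$ words. A greedy choice thus gives a code of at least $Q^{m/4}$ words, any two of which differ in at least half of their positions.

*Case $g<n$.* Take $w=\lfloor\log g\rfloor$. For the alphabet, take a maximal subset of $[0,1/(2\sqrt r)]^{r\times r}$ that is 1-separated in Frobenius norm. The unit ball in dimension $r^2$ has volume at most $(5/r)^{r^2}$, so $Q\ge(\sqrt r/10)^{r^2}$. Each state costs $O(g)$ by Lemma A.2. By (4) and Lemma A.7(i), the overlaps are at most $1-c_0/2$. There are $2^{\Omega(n^2g\log n)}$ states.

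*Case $n\le g<2^{n/4}$.* Let $w$ be the largest integer with $2^w/w\le g$, so that $2^w=\Omega(g\log g)$. Take the alphabet $\{0,\pi/4\}^{r\times r}$.

Repeat the construction in the proof of Proposition 3.3 with $b=7$, applying Lemma A.3 to each matrix entry separately. In (2), the flip now acts on all qubits of $z$, and the rotations are gates of Lemma A.2. The flip of all of $z$ is the flip of one qubit conjugated by a block of CX gates. The cost is therefore
$$2^k\cdot O(2^{k'}+2^{w-k'})=O(2^w/w)=O(g),$$
and every entry of every $\Theta(x)$ is obtained to within $\pi/32$ modulo $2\pi$.

Wherever two codewords differ, the difference of the implemented matrices satisfies Lemma A.7(ii). By (4) the overlaps are at most $1-c_0/2$. There are $2^{\Omega(n^2g\log g)}$ states.

*Case $g\ge2^{n/4}$.* Let $w\le n$ be the largest integer with $2^w/w^3\le g$. Then $w\ge\lfloor n/4\rfloor$ and $2^w=\Omega(gn^3)$. The $w$-qubit states having overlap at least $1/2$ with a given one have measure $(3/4)^{2^w-1}$. So there are $2^{\Omega(gn^3)}$ states with pairwise overlaps at most $1/2$. Proposition 3.4 approximates each within $1/8$ at cost $O(2^w/w^3)=O(g)$. The approximations have overlaps at most $3/4$. This proves the claim.

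Let the integer $C_1$ be such that all costs above are at most $C_1g$. Put $C'=8C_1$ and $g=\lfloor L/(C'n)\rfloor$. Then $1\le g\le2^n/n^3$ and $K=\Theta(n^2g)$. In Proposition 3.1, $T_1$ fixes $|0^n\rangle$ and $T_2$ preserves overlaps. So the ansatz has $2^{\Omega(K\log K)}$ states at pairwise trace distance at least $4\epsilon_0$, for a constant $\epsilon_0\in(0,1/4]$.

Finally, take any set of states with this separation, and suppose that general circuits with at most $G$ CX gates weakly $\epsilon_0$-approximate all of them. Each state of Lemma A.5 is within $3\epsilon_0/2$ of at most one member of the set. The set therefore has size at most $2^{O((G+n)\log(G+n))}$. With $G=K$ this gives the upper bound $2^{O(K\log K)}$. For the set just constructed it gives $G+n=\Omega(K)$, and hence $G=\Omega(K)$ because $K=\Omega(n^2)$. ∎
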